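# SHARP GUARANTEES FOR THE COMBINATORIAL VULNERABILITY ANALYSIS OF LOSSLESS POWER GRIDS, WITH AND WITHOUT REACTIVE POWER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pinar, Meza, Donde, and Lesieutre approximated the search for a smallest severe set of line outages in a lossless grid by the network inhibition problem. Their approximation assumes fixed voltages and is one-sided. We make it two-sided and extend it to reactive power. The set it returns is severe for the given grid, and is no larger than a smallest severe set for the grid with all admittances multiplied by a factor $\rho$. For every graph, we determine the least $\rho$ that works for all data. With fixed voltages it is $1/\sin(\pi/(2c-2))$, where $c$ is the length of a longest cycle. With reactive power it is $\ell/\kappa$, where $\ell$ is the length of a longest path and $\kappa$ is the loadability of a single line. Here generators hold unit voltage without reactive limits, and loads are shed at constant lagging power factors. For fixed voltages we also give a new mixed integer linear program with factor $\gamma c+3$, where $\gamma\approx0.088$. This is asymptotically more than seven times smaller than the factor of network inhibition. The constant is optimal: on grids with $n$ buses and parallel lines allowed, achieving $(\gamma-\varepsilon)n$ is $\Sigma_2^p$-hard.

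**Key words.** network inhibition, electric power flow, reactive power, load shedding, bilevel optimization, hardness of approximation

**AMS subject classifications.** 90C11, 90C26, 90C35, 68Q17

## 1. Introduction

The power network vulnerability problem asks for the fewest lines whose loss forces a prescribed amount of load to be shed. It is a bilevel problem whose lower level, optimal load shedding, is nonconvex. The main result of Pinar, Meza, Donde, and Lesieutre [17] is that, in a lossless grid with fixed voltages, it can be approximated by the network inhibition problem [16]. That problem is a mixed integer linear program (MILP) with no power flow equations.

The guarantee in [17] goes in one direction. Every set of lines found by network inhibition is severe, but much smaller severe sets may be missed, and the accuracy is assessed by experiment. Among the questions left open there are whether a combinatorial structure survives when reactive power is included, and whether further constraints can bound the flow between two regions better than the sum of the line capacities. This article addresses both.

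We measure accuracy by a factor $\rho$ on the admittances. An approximation has factor $\rho$ if every outage that it regards as tolerable really is tolerable once all lines are made $\rho$ times stronger. Solving it with admittances $b$ and $b/\rho$ then brackets the true number of lines, and it estimates the load served after any outage within a ratio $\rho$. We prove three results.

First, we find the exact factor of network inhibition on every graph. With fixed voltages it depends only on the longest cycle (Theorem 4.1). With reactive power and variable load voltages, under the assumptions of section 3.1, it depends on the graph only through the longest path (Theorem 4.2). In both models the load shed lies between two cut formulas. The main new step is a minimum principle that compares the voltage profile of a meshed network with that of a single line.

Second, for fixed voltages we give a tighter reduction. The signed average loading around a cycle never exceeds $\eta=0.1382\ldots$. Adding this condition to the flow model gives a MILP of linear size, with one binary variable per line and explicit big-$M$ constants. It is at least as accurate as network inhibition on every instance. Its factor grows like $\gamma c$ with $\gamma=2\eta/\pi\approx0.088$, compared with $2c/\pi\approx0.637c$ (Theorems 5.1 and 5.2).

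Third, $\gamma$ cannot be improved. With fixed voltages and parallel lines allowed, no polynomial-time method achieves $(\gamma-\varepsilon)n$, even with free calls to a MILP solver, unless the polynomial hierarchy collapses (Theorem 6.1). For the ratio of served load, our upper and lower bounds are both linear in $n$ and differ asymptotically by a factor of two.

Much of the earlier work on multiple contingencies uses the linear (DC) model, as do Salmeron, Wood, and Baldick [19] and Bienstock and Verma [2]. Donde et al. [6] included reactive power in a nonlinear formulation. Sundar et al. [21] compared flow, DC, and conic models computationally. The closest guarantee we know is due to Johnson and Dey [13]. They showed that the flow and DC models shed the same load when the line limits are large compared with the total demand, by an amount depending on the network size and the spread of the admittances. Our bounds concern the nonlinear equations and allow any admittances and any congestion. Solvability of the fixed-voltage equations for given injections is studied in [1, 7, 11, 12, 15], and the lossless equations with reactive power in [20]. Bienstock and Verma [3] proved strong NP-hardness for the fixed-voltage model with line limits. Their bridge network with two operating modes is the starting point of our hardness proof. Convex envelopes of the sine are standard in optimal power flow [4]. What we add to that idea is its worst-case analysis and a matching lower bound.

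Section 2 collects two facts about flows, and section 3 defines the problems. Section 4 analyzes network inhibition. Section 5 presents the tighter reduction, and section 6 proves its optimality. Section 7 lists open questions.

## 2. Graphs and flows

Let $G=(V,E)$ be a connected graph with $n\ge2$ buses and $m$ lines. Parallel lines are allowed and loops are not. Paths and cycles are simple, and their length is their number of lines. Let $\ell$ be the length of a longest path and $c$ that of a longest cycle, with $c=2$ for a tree. A path whose ends are adjacent has length at most $c-1$.

Orient the lines arbitrarily and let $A$ be the $m\times n$ incidence matrix, so that $(A\theta)_e=\theta_i-\theta_j$ for $e=(i,j)$. Line $e$ has admittance $b_e>0$, and $B=\operatorname{diag}(b)$. A *loading* is a vector $x\in\mathbb R^E$. It sends the flow $b_ex_e$ over line $e$ and produces the injections $A^TBx$. We write $x_{ij}=-x_{ji}$ for its value on a line traversed from $i$ to $j$. Along a path or cycle, values are always taken in the direction of traversal. A sum over $j\sim i$ has one term for each line at $i$.

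We use the same notation after lines have been removed, and the next two lemmas do not require connectivity. The first is an instance of Minty's coloring argument [14].

**LEMMA 2.1.** *Suppose $A^TBx=A^TBy$. For any buses $i,j$ in the same component, there is a path from $i$ to $j$ along which $y\le x$.*

*Proof.* Let $U$ be the set of buses reachable from $i$ by such paths. Every line leaving $U$ has $y>x$ in the outward direction. The two loadings send the same net flow out of $U$, so no line leaves $U$. ∎

The second lemma uses the classical energy minimization for monotone networks [8]; see [11] for its use in power flow.

**LEMMA 2.2.** *Let $|x_e|\le1$ for all $e$. Suppose that $\sum_{e\in\Pi}\arcsin x_e\le\pi/2$ for every path $\Pi$ whose ends are adjacent. Then there is $\theta\in\mathbb R^V$ with $A^TB\sin(A\theta)=A^TBx$ and $\|A\theta\|_\infty\le\pi/2$.*

*Proof.* Extend the sine from $[-\pi/2,\pi/2]$ to a continuous, odd, strictly increasing function $s$ with slope 1 outside this interval. The function
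$$\sum_e b_e\Big(\int_0^{\delta_e}s(t)\,dt-x_e\delta_e\Big)$$
is coercive in $\delta$, so it has a minimizer $\delta=A\theta$ on the range of $A$. At the minimizer, $y=s(A\theta)$ satisfies $A^TBy=A^TBx$.

Let $i,j$ be adjacent and take the path of Lemma 2.1. The angle drop on each of its lines is at most $\arcsin x_e$, so $\theta_i-\theta_j\le\pi/2$. The same holds with $i$ and $j$ exchanged. Hence $s(A\theta)=\sin(A\theta)$. ∎

## 3. Problem formulation

**3.1. Power system models.** The nominal injections $P\in\mathbb R^V$ sum to zero. Bus $i$ is a generator if $P_i>0$ and a load otherwise. Let $D$ be the total nominal generation. A *dispatch* is a vector $p$ with zero sum and with each $p_i$ between $0$ and $P_i$. Its value $\operatorname{val}(p)$ is its total generation, which equals the load it serves.

Let $C\subseteq E$ be the set of removed lines. On $G-C$, the voltage magnitudes $v$ and the angles $\theta$ must satisfy
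$$\sum_{j\sim i}b_{ij}v_iv_j\sin(\theta_i-\theta_j)=p_i\quad(i\in V),\qquad \|A\theta\|_\infty\le\pi/2. \tag{3.1}$$
As in [17], angles are real numbers and are not reduced modulo $2\pi$.

In the *fixed-voltage model*, which is that of [17], a dispatch is *feasible* if (3.1) has a solution with $v_i=1$ for all $i$.

The *reactive model* has two parameters, a lower voltage limit $\nu\in(0,1)$ and a largest power factor angle $\varphi\in[0,\pi/2)$. Each generator holds $v_i=1$, whatever its active output, and has no reactive limits. Each load has an angle $\varphi_i\in[0,\varphi]$ and is shed at constant power factor. A dispatch is feasible if (3.1) has a solution that also satisfies, at every load,
$$\sum_{j\sim i}b_{ij}v_i\big(v_i-v_j\cos(\theta_i-\theta_j)\big)=p_i\tan\varphi_i \tag{3.2}$$
and $\nu\le v_i\le1$.

**3.2. Severity of an outage.** In either model, let $T(b,C)$ be the largest value of a feasible dispatch. The zero dispatch is feasible, and the maximum is attained by compactness. The load shed is $D-T(b,C)$. For a severity $S\in(0,D]$, the vulnerability problem is to compute
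$$K(b)=\min\{|C|:T(b,C)\le D-S\}.$$
If $p$ is feasible for admittances $\rho b$ with $\rho\ge1$, then $p/\rho$ is feasible for $b$, with the same voltages and angles. Thus
$$T(b,C)\ge T(\rho b,C)/\rho. \tag{3.3}$$

**3.3. Combinatorial approximations and their accuracy.** Let $F_1(b,C)$ be the largest value of a dispatch $p=A^TBx$ on $G-C$ with $\|x\|_\infty\le1$. This is a maximum flow problem. Section 5 introduces further flow models $F_\tau$. For each of them put
$$K_\tau(b)=\min\{|C|:F_\tau(b,C)\le D-S\}.$$
Computing $K_1$ is the network inhibition problem. Since $|v_iv_j\sin(\theta_i-\theta_j)|\le1$, we have $T\le F_1$ in both models. For fixed voltages this is the guarantee of [17].

**DEFINITION 3.1.** *A number $\rho\ge1$ is a valid factor for $F_\tau$ on $G$ if $F_\tau(b,C)\le T(\rho b,C)$ for all $b$, $P$, and $C$, and, in the reactive model, for all $\varphi_i\in[0,\varphi]$.*

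If $T\le F_\tau$ and $\rho$ is valid, then the definitions and (3.3) give
$$K_\tau(b/\rho)\le K(b)\le K_\tau(b)\le K(\rho b),\qquad \frac{F_\tau(b,C)}{\rho}\le T(b,C)\le F_\tau(b,C). \tag{3.4}$$
Whenever we show that a factor is not valid, the example has $T(\rho b,\emptyset)<F_\tau(b,\emptyset)=D$. Taking $S=D-T(\rho b,\emptyset)$ shows that $K_\tau(b)\le K(\rho b)$ then fails as well.

## 4. Analysis of network inhibition

**4.1. Fixed voltages.** Put $\sigma_c=\sin\big(\pi/(2c-2)\big)$.

**THEOREM 4.1.** *In the fixed-voltage model, $\rho$ is a valid factor for $F_1$ on $G$ if and only if $\rho\ge1/\sigma_c$.*

*Proof.* Let $\rho\ge1/\sigma_c$ and let $x$ attain $F_1(b,C)$. With admittances $\rho b$, the loading $x/\rho$ produces the same dispatch. It satisfies the hypothesis of Lemma 2.2, because $(c-1)\arcsin(1/\rho)\le\pi/2$.

For the converse we include a parameter $\tau\in(0,1]$ for later use. Choose a path of length $c-1$ with adjacent ends. Give its lines admittance 1 and all other lines admittance $\epsilon$. Let $P$ equal $\tau$ at its first bus, $-\tau$ at its last bus, and $0$ elsewhere. The loading equal to $\tau$ on the path and $0$ elsewhere serves the whole demand.

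Suppose that $P$ is feasible for $\rho b$. The total angle drop along the path is at most $\pi/2$, so one of its lines has drop at most $\pi/(2c-2)$. The buses of the path that precede this line export $\tau$ in total, and every other line leaving them has admittance $\rho\epsilon$. Hence $\tau\le\rho(\sigma_c+m\epsilon)$. If this holds for all $\epsilon>0$, then
$$\rho\ge\tau/\sigma_c. \tag{4.1}$$
Take $\tau=1$. ∎

In particular, network inhibition is exact for all data if and only if $G$ has no cycle of length three or more.

**4.2. Reactive power.** Consider one line of unit admittance from a generator to a load with power factor angle $\varphi$. If the angle drop is $\Theta$, the load voltage and the delivered power are
$$\bar v(\Theta)=\frac{\cos(\Theta+\varphi)}{\cos\varphi},\qquad \bar p(\Theta)=\bar v(\Theta)\sin\Theta.$$
The loadability of the line is
$$\kappa=\max\{\bar p(\Theta):0\le\Theta\le\pi/2,\ \bar v(\Theta)\ge\nu\}>0.$$
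Let $\Theta_0$ attain this maximum. Then $\Theta_0>0$ and $\Theta_0+\varphi<\pi/2$.

**THEOREM 4.2.** *In the reactive model, $\rho$ is a valid factor for $F_1$ on $G$ if and only if $\rho\ge\ell/\kappa$.*

The proof rests on the following estimate.

**LEMMA 4.3.** *Consider a connected subnetwork containing a generator, and a dispatch $p=A^TBx$ on it with $\|x\|_\infty\le\sigma$. Let $v>0$ and $\theta$ solve the equations in (3.1) and (3.2), with $v_i=1$ at the generators. Suppose that $\Theta=\max\theta-\min\theta$ satisfies $\Theta+\varphi<\pi/2$. Then*
$$\bar v(\Theta)\le v_i\le1\quad\text{for all }i,\qquad\text{and}\qquad\bar p(\Theta)\le\sigma\ell.$$

*Proof.* At a load we have $p_i\le0$, so (3.2) gives $\sum_{j\sim i}b_{ij}(v_i-v_j)\le0$. If $v$ attains its maximum at a load, it therefore does so at all neighbors of that load. By connectivity the maximum is attained at a generator, and $v\le1$.

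Shift the angles so that $\min\theta=\varphi$ and $\max\theta=\Theta+\varphi$. Put $w_i=v_i\cos\theta_i$. Expanding $\cos\theta_j=\cos(\theta_i-(\theta_i-\theta_j))$ gives
$$w_i-w_j=\cos\theta_i\,\big(v_i-v_j\cos(\theta_i-\theta_j)\big)-\sin\theta_i\;v_j\sin(\theta_i-\theta_j).$$
At a load, (3.1) and (3.2) now yield
$$\sum_{j\sim i}b_{ij}(w_i-w_j)=\frac{-p_i\sin(\theta_i-\varphi_i)}{v_i\cos\varphi_i}\ge0,$$
since $\varphi_i\le\theta_i<\pi/2$. As before, $w$ attains its minimum at a generator. Hence
$$w_i\ge w_*:=\cos(\Theta+\varphi)>0\quad\text{for all }i, \tag{4.2}$$
and $v_i=w_i/\cos\theta_i\ge w_*/\cos\varphi=\bar v(\Theta)$.

The actual loading of a line is
$$y_{ij}=v_iv_j\sin(\theta_i-\theta_j)=w_iw_j(\tan\theta_i-\tan\theta_j).$$
By Lemma 2.1, some path from a bus of largest angle to a bus of smallest angle has $y\le x\le\sigma$ throughout. By (4.2), $\tan\theta$ drops by at most $\sigma/w_*^2$ on each line of this path. Therefore
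$$\frac{\sin\Theta}{w_*\cos\varphi}=\tan(\Theta+\varphi)-\tan\varphi\le\frac{\sigma\ell}{w_*^2},$$
which says $\bar p(\Theta)\le\sigma\ell$. ∎

*Proof of Theorem 4.2.* Let $\rho\ge\ell/\kappa$ and let $p$ attain $F_1(b,C)$. With admittances $\rho b$, the dispatch $p$ is produced by a loading bounded by $\sigma=1/\rho$, and $\sigma\ell\le\kappa$. We show that $p$ is feasible on each component of $G-C$. If the component is a single bus or has no generator, then $p$ vanishes there, and we take $v=1$ and $\theta=0$.

Otherwise fix a bus $r$ in the component and set $\theta_r=0$. The unknowns are the other angles and the load voltages. Let $\Omega$ be the bounded open set defined by
$$\max\theta-\min\theta<\Theta_0,\qquad \nu/2<v_i<2\ \text{ at the loads}.$$
For $t\in[0,1]$, let $\Psi_t$ be the vector of residuals, for the dispatch $tp$, of the equations (3.1) at the buses other than $r$ and (3.2) at the loads. There are as many residuals as unknowns. The omitted equation follows by summing the other active power equations.

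Apply Lemma 4.3 to a zero of $\Psi_t$ in $\overline\Omega$. It gives $\nu\le\bar v(\Theta_0)\le v_i\le1$ and $\bar p(\Theta)\le t\kappa$. For $t<1$ this excludes $\Theta=\Theta_0$, so $\Psi_t$ has no zero on $\partial\Omega$.

For $t=0$ the lemma forces $\Theta=0$ and $v=1$, so this is the only zero. The Jacobian there is block diagonal. Its blocks are the weighted Laplacian with $r$ deleted and the weighted Laplacian with the generators deleted. Both are positive definite. By homotopy invariance of the Brouwer degree [5], $\Psi_t$ has degree 1 on $\Omega$, and hence a zero, for every $t<1$. Compactness gives a zero of $\Psi_1$ in $\overline\Omega$. It meets the voltage limits, and its angle differences are at most $\Theta_0<\pi/2$. Thus $p$ is feasible.

Conversely, suppose $\rho$ is valid. Give a longest path admittance 1 and all other lines admittance $\epsilon$. Put $P=1$ at its first bus, $P=-1$ with power factor angle $\varphi$ at its last bus, and $P=0$ elsewhere. Then $F_1(b,\emptyset)=D$, so $P$ is feasible for $\rho b$ for every $\epsilon>0$.

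In terms of $u_i=v_ie^{\mathrm i\theta_i}$, the two equations at a load read
$$\overline{u_i}\sum_{j\sim i}\rho b_{ij}(u_i-u_j)=p_i(\tan\varphi_i+\mathrm i).$$
Let $\epsilon\to0$ along a sequence on which $u$ converges. Since $|u_i|\ge\nu$, the limit is an arithmetic progression along the path. Rotate it so that its last term is a real number $v\ge\nu$, and write its first term as $e^{\mathrm i\Theta}$. The equation at the last bus becomes
$$v\sin\Theta=\ell/\rho,\qquad v(\cos\Theta-v)=(\ell/\rho)\tan\varphi.$$
So we may take $\Theta\in(0,\pi/2)$, and $v=\cos\Theta-\tan\varphi\sin\Theta=\bar v(\Theta)$. Hence $\ell/\rho=\bar p(\Theta)\le\kappa$. ∎

**4.3. The two regions.** For $U\subseteq V$, let $P(U)$ be its net nominal injection. Let $\operatorname{Cap}(U)$ be the total admittance of the lines of $G-C$ that leave $U$.

**COROLLARY 4.4.** *Let $\rho=1/\sigma_c$ in the fixed-voltage model and $\rho=\ell/\kappa$ in the reactive model. Then*
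$$\max_U\big[P(U)-\operatorname{Cap}(U)\big]\le D-T(b,C)\le\max_U\big[P(U)-\operatorname{Cap}(U)/\rho\big].$$
*If $U$ attains the maximum on the right, some feasible dispatch sheds no load in $U$, sheds no generation outside $U$, and exports exactly $\operatorname{Cap}(U)/\rho$ from $U$.*

*Proof.* Attach a source to the generators and a sink to the loads, with capacities $|P_i|$. The cut defined by $U$ has capacity $D-P(U)+\operatorname{Cap}(U)$. The inequalities follow from the max-flow min-cut theorem and $F_1(b/\rho,C)\le T(b,C)\le F_1(b,C)$. A maximum flow for $b/\rho$ saturates every minimum cut, and the preceding proofs show that its dispatch is feasible for $b$. ∎

## 5. A tighter reduction

From here on, voltages are fixed.

**5.1. Loadings around cycles.** For $0<\tau\le1$, call a loading *$\tau$-balanced* if
$$\|x\|_\infty\le1\quad\text{and}\quad\|x-A\psi\|_\infty\le\tau\ \text{ for some }\psi\in\mathbb R^V. \tag{5.1}$$
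By the negative-cycle criterion for difference constraints, the second condition says that the signed average of $x$ around every cycle lies in $[-\tau,\tau]$. Let $F_\tau(b,C)$ be the largest value of a dispatch produced by a $\tau$-balanced loading of $G-C$. This is a linear program, and for $\tau=1$ it agrees with the earlier definition.

Define
$$a=\max_{0<y\le\pi}\frac{1-\cos y}{y}=0.7246\ldots,\qquad\eta=\frac{\pi a}{2}-1=0.1382\ldots,\qquad\gamma=\frac{2\eta}{\pi}=0.0879\ldots.$$
The maximum is attained at $y=\pi/2+\beta_*$, where $\beta_*=0.760\ldots$. The number $1/(1+\eta)$ is the Goemans–Williamson constant [9]. Substituting $y=\pi/2\pm\delta$ in $1-\cos y\le ay$ gives
$$|\sin\delta-a\delta|\le\eta\quad\text{for }|\delta|\le\pi/2. \tag{5.2}$$
The function $\sin\delta-a\delta$ equals $\eta$ at $\beta_*$ and $-\eta$ at $\pi/2$.

**THEOREM 5.1.** *In the fixed-voltage model, let $\eta\le\tau\le1$. Then $T\le F_\tau\le F_1$. On every graph, each $\rho\ge2\tau c/\pi+2$ is a valid factor for $F_\tau$, and no $\rho<2\tau(c-1)/\pi$ is valid.*

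*Proof.* If $\theta$ solves (3.1), then $x=\sin(A\theta)$ and $\psi=a\theta$ satisfy (5.1), by (5.2). So $T\le F_\tau$. Clearly $F_\tau\le F_1$.

Let $x$ be $\tau$-balanced, and let $\Pi$ be a path between adjacent buses $i$ and $j$. By (5.1), $\psi_i-\psi_j\le1+\tau$, so
$$\sum_{e\in\Pi}x_e\le\psi_i-\psi_j+\tau(c-1)\le1+\tau c.$$
The power series of the arcsine gives $\arcsin y\le y+(\pi/2-1)|y|^3$ on $[-1,1]$. If $\rho\ge2\tau c/\pi+2$, then $\rho^2\ge16\tau c/\pi>0.7c$. Consequently
$$\frac{2\rho}{\pi}\sum_{e\in\Pi}\arcsin\frac{x_e}{\rho}\le\frac{2\tau c}{\pi}+\frac2\pi+\Big(1-\frac2\pi\Big)\frac{c}{\rho^2}\le\rho.$$
Lemma 2.2, applied to $x/\rho$ and $\rho b$, shows that $\rho$ is valid.

Finally, the loading used to prove (4.1) is $\tau$-balanced, with $\psi=0$. So a valid factor is at least $\tau/\sigma_c\ge2\tau(c-1)/\pi$. ∎

Since $c\le n$, a rational $\tau\in[\eta,\eta+1/n]$ gives the valid factor $\gamma c+3$.

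**5.2. A MILP formulation.** As is usual in interdiction [22], we dualize the lower level. Because $\tau>0$, the dual variables have explicit bounds. Put $\Lambda=D/(\tau\min_eb_e)$, and let $d_e=1$ mean that line $e$ is removed. Consider the program
$$
\begin{aligned}
\min\quad&\textstyle\sum_ed_e\\
\text{s.t.}\quad&\textstyle\sum_i|P_i|\xi_i+\sum_e(\omega_e+\tau\zeta_e)\le D-S,\\
&\xi_i\ge1-\lambda_i\ \text{ at generators},\qquad\xi_i\ge\lambda_i\ \text{ at loads},\\
&|b_e(A\lambda)_e-z_e|\le\omega_e+b_e(1+2\Lambda)d_e,\\
&A^Tz=0,\qquad|z_e|\le\zeta_e\le(D/\tau)(1-d_e),\\
&\xi\ge0,\quad\omega\ge0,\quad d\in\{0,1\}^E.
\end{aligned}\tag{5.3}
$$
Restricting to $z=0$ and binary $\lambda$ gives network inhibition. The circulation $z$ carries the cycle constraints.

**THEOREM 5.2.** *The indicator vector $d$ of a set $C$ extends to a feasible solution of (5.3) if and only if $F_\tau(b,C)\le D-S$. Hence the optimal value of (5.3) is $K_\tau(b)$.*

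*Proof.* Work on $G-C$, and write $x-A\psi=y$ with $\|y\|_\infty\le\tau$. The Lagrangian is
$$\operatorname{val}(p)+\lambda^T(A^TBx-p)+z^T(y-x+A\psi).$$
Maximize it over free $\psi$ and over the boxes containing $p$, $x$, and $y$. By linear programming duality, $F_\tau(b,C)$ is the minimum, subject to $A^Tz=0$, of
$$\sum_{P_i>0}P_i(1-\lambda_i)^++\sum_{P_i\le0}|P_i|\lambda_i^++\sum_{e\notin C}\big(|b_e(A\lambda)_e-z_e|+\tau|z_e|\big). \tag{5.4}$$
A feasible solution of (5.3) has $z=0$ on $C$ and makes (5.4) at most $D-S$. This proves one direction.

For the other, take a minimizer of (5.4). Its value is at most $D$. Since $\tau\le1$, both $\tau\sum_{e\notin C}|z_e|$ and $\tau\sum_{e\notin C}b_e|(A\lambda)_e|$ are at most $D$. So $|z_e|\le D/\tau$, and $\lambda$ varies by at most $\Lambda$ on each component of $G-C$.

If $\lambda>1$ throughout a component, shift it down until its minimum there is 1. If $\lambda<0$ throughout, shift it up until its maximum there is 0. Neither shift increases (5.4). Now $-\Lambda\le\lambda_i\le1+\Lambda$ everywhere, so the constraints of the removed lines hold with $z_e=\zeta_e=\omega_e=0$. Choose the remaining $\xi,\omega,\zeta$ as small as possible. The left side of the first constraint then equals $F_\tau(b,C)$. ∎

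## 6. Optimality of the reduction

**THEOREM 6.1.** *Fix $0<\varepsilon<\gamma/2$. In the fixed-voltage model with parallel lines allowed, both of the following tasks are $\Sigma_2^p$-hard, even when the intact network can serve its whole demand.*

*(a) Given a network, $S$, and $k$, distinguish the case where $K(\rho b)\le k$ for all $\rho\in[1,(\gamma-\varepsilon)n]$ from the case where $K(b)>k$.*

*(b) Given a network, $h$, and $k$, distinguish the case where $\min_{|C|\le k}T(b,C)<h/\big((\gamma/2-\varepsilon)n\big)$ from the case where this minimum is at least $h$.*

*Moreover, for a given $C$ it is NP-hard to approximate $T(b,C)$ within a ratio $(\gamma/2-\varepsilon)n$.*

Any number $\widehat K$ with $K(b)\le\widehat K\le K(\rho b)$ for some $\rho\in[1,(\gamma-\varepsilon)n]$ settles task (a). So no polynomial-time algorithm with a MILP oracle computes such a number, unless $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$. In contrast, one solution of (5.3) gives such a number for $\rho=\gamma n+3$.

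We reduce from *independent set interdiction*. Given a graph $H$ and integers $h\ge1$ and $k_0\ge0$, it asks whether some set of at most $k_0$ vertices meets every independent set of size $h$. This problem is $\Sigma_2^p$-complete; see Rutenburg [18] and Grüne and Wulf [10, Theorem 6]. We may assume $h,k_0\le|V(H)|$. All constants in $O(\cdot)$ below depend only on $\varepsilon$.

**6.1. A network with two operating modes.** Choose $\alpha\in(\pi/3,\pi/2)$ and $\beta\in(0,\alpha)$, both with rational sines, such that
$$\eta':=\frac{\alpha\sin\beta-\beta\sin\alpha}{\alpha+\beta}>\eta-\varepsilon.$$
This is possible because the fraction equals $\eta$ at $(\pi/2,\beta_*)$. For a large integer $q$, let $q'$ be an integer with $|q\alpha-q'\beta|\le\beta$.

A *steep arm* of order $q$ and weight $w$ is a path of $q$ lines of admittance $w/\sin\alpha$. A *flat arm* of the same order and weight is a path of $q'$ lines of admittance $w/\sin\beta$. Interior buses have $P=0$. If an arm carries the flow $wx$, we call $x$ its *rate*. The total angle drops at rate $x$ are
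$$\Delta_s(x)=q\arcsin(x\sin\alpha),\qquad\Delta_f(x)=q'\arcsin(x\sin\beta).$$

**LEMMA 6.2.** *Suppose $|\Delta_f(x_2)-\Delta_s(x_1)|\le\pi/2$ and $x_1,x_2=y+O(q^{-2})$. Then either*
$$|y|=1+O(1/q)\qquad\text{or}\qquad|y|\le\big(1+O(1/q)\big)\frac{\pi}{2\eta'(q+q')}. \tag{6.1}$$

*Proof.* On $J=[-1/\sin\alpha,1/\sin\alpha]$ consider the odd function
$$g(x)=\frac{\arcsin(x\sin\beta)}{\beta}-\frac{\arcsin(x\sin\alpha)}{\alpha}.$$
It vanishes at 0 and 1. The ratio of the derivatives of its two terms is a constant multiple of $\sqrt{(1-x^2\sin^2\alpha)/(1-x^2\sin^2\beta)}$, which is strictly decreasing for $x\ge0$. So $g'$ has at most one nonnegative zero, and by Rolle's theorem that zero lies in $(0,1)$. It follows that $0$ and $\pm1$ are the only zeros of $g$, and that they are simple. Hence $|g(x)|$ is at least a constant times the distance from $x$ to $\{0,\pm1\}$.

We have $x_1\in J$, and $\Delta_f'=O(q)$ on a fixed neighborhood of $J$. Also $\Delta_f(x)-\Delta_s(x)=q\alpha g(x)+O(|x|)$. The hypothesis therefore gives
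$$q\alpha|g(x_1)|\le\pi/2+O(|x_1|)+O(1/q).$$
Thus $x_1$ is within $O(1/q)$ of $0$ or of $\pm1$. In the first case, substitute $g(x_1)=g'(0)x_1+O(q^{-3})$ and $q\alpha g'(0)=\eta'(q+q')+O(1)$ into the last inequality. Since $y=x_1+O(q^{-2})$, we obtain (6.1). ∎

A *bridge* of order $q$ and weight $w\ge1$ joins two terminals by two routes. The first route is a steep arm followed by a flat arm, and the second is a flat arm followed by a steep arm. All four arms have order $q$ and weight $w/2$. A *cross line* of admittance $\mu\le q^{-2}$ joins the two buses where the routes change arm type. These buses have $P=0$.

**LEMMA 6.3.** *If a bridge carries the total flow $wy$ in a solution of (3.1), then all four rates are $y+O(\mu)$, and (6.1) holds.*

*Proof.* Let $x_1$ and $x_2$ be the rates of the steep and flat arms at the first terminal, so $y=(x_1+x_2)/2$. The arms that follow them have rates $x_1-\chi$ and $x_2+\chi$, where $|\chi|\le2\mu$. The two routes have equal drops:
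$$\Delta_s(x_1)+\Delta_f(x_1-\chi)=\Delta_s(x_2+\chi)+\Delta_f(x_2).$$
Strict monotonicity forces $x_1=x_2+\chi$. The angle limit on the cross line now allows us to apply Lemma 6.2. ∎

**6.2. The construction.** Let $N$ be the larger of $|V(H)|$ and a sufficiently large constant. Put
$$R=N^2,\qquad L=N^5,\qquad\mu=L^{-3}.$$
The network has a hub $r$ and the following parts. Unspecified injections are zero.

1. For each vertex $u$ of $H$ there are a generator $s_u$ with $P=h$ and a bus $t_u$. They are joined by a *feeder* of admittance 2. A bridge of order $R$ and weight 1 runs from $t_u$ to $r$.
2. For each edge $uu'$ of $H$ there is a *junction* bus. It is joined to $r$ by one line, and to each of $t_u$ and $t_{u'}$ by a path of $4R$ lines. All these lines have admittance $\mu$.
3. An *outlet* is attached to $r$. For task (a), it consists of a steep arm and a flat arm of order $L$ and weight $h/2$. Each ends at a load with $P=-h/2$, and a cross line of admittance $\mu$ joins these two loads. For task (b), the outlet is a bridge of order $L$ and weight $h$ ending at a load with $P=-h$.
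4. Each $s_u$ is joined to a private load with $P=-h$, and $r$ is joined to a reserve generator with $P=h$. These lines, the *spurs*, have admittance $2h$.

Finally, split every line other than the feeders and spurs into $L^3$ parallel lines that share its admittance equally. Set
$$k=k_0+|V(H)|+1,\qquad S=D-h+L^{-2}.$$
The injections sum to zero, and the construction takes polynomial time. There are $O(N^4)$ buses outside the outlet. Hence $n=(1+O(1/N))(L+L')$ in task (a), and $n=(2+O(1/N))(L+L')$ in task (b).

**6.3. Analysis of the construction.**

**LEMMA 6.4.** *We have $T(b,\emptyset)=D$. If the interdiction instance has answer no, then $T(b,C)\ge h$ whenever $|C|\le k$.*

*Proof.* We begin with the second claim. If the spur of a private load survives, it can serve $h$ by itself, so assume that none does. If the reserve spur survives, put $I=\emptyset$ and let the reserve generate $h$. Otherwise $C$ contains at most $k_0$ feeders. There is then an independent set $I$ of size $h$ whose feeders survive, and we let $s_u$ generate 1 for each $u\in I$. In both cases let the outlet loads be fully served and all other injections be zero. Call this dispatch $p$.

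Define trial angles $\theta^0$ on the intact network, with $\theta^0_r=0$. Give the feeders and the spur that are in use a drop of $\pi/6$. In the outlet and in the bridges of $I$, give each steep line a drop of $\alpha$ and each flat line a drop of $\beta$. All other feeders, spurs, and bridges have zero drops. Thus $t_u$ has angle $\Theta=R\alpha+R'\beta$ for $u\in I$, and angle 0 otherwise.

An edge of $H$ has at most one end in $I$. If it has none, give its junction angle 0. If it has one, give the junction an angle $\vartheta\in[0,\pi/3]$ with
$$\sin\frac{\Theta-\vartheta}{4R}=\sin\vartheta+\sin\frac{\vartheta}{4R}.$$
Such an angle exists by the intermediate value theorem, since $\Theta/(4R)<\pi/3$. Interpolate linearly along the junction's two paths. All angle differences are now at most $\alpha$ in absolute value, including those on the cross lines, which are at most $\beta$.

The loading $\sin(A\theta^0)$ produces the injections $p$, except at $r$, at the buses $t_u$, and at the ends of the cross lines. Away from $r$, each error is $O(N\mu)$. Cancel each of these errors by a flow to or from $r$ along arms of its own bridge or of the outlet. The errors sum to zero, so this also cancels the error at $r$. Arm lines have admittance at least $1/2$ before splitting, so loadings change by $O(N\mu)$.

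Now remove $C$. Removed feeders and spurs carry no flow. Each group of $L^3$ parallel lines loses $O(N)$ members, and we spread its flow evenly over the survivors. We obtain a loading $x$ of $G-C$ that produces $p$ and satisfies $x_e=\sin(A\theta^0)_e+O(N/L^3)$. Since $\alpha<\pi/2$, we have $|x_e|<1$ and $\arcsin x_e=(A\theta^0)_e+O(N/L^3)$. Along a path with adjacent ends, these terms sum to at most $\alpha+O(nN/L^3)<\pi/2$. By Lemma 2.2, $p$ is feasible.

For the first claim, apply the same argument with $C=I=\emptyset$, and in addition let each $s_u$ serve its private load with a drop of $\pi/6$ on the spur. ∎

**LEMMA 6.5.** *Suppose $X\subseteq V(H)$ meets every independent set of size $h$. Let $C$ consist of all spurs and the feeders of $X$. Then $T(b,C)<h-1/2$.*

*Proof.* Let $p$ be feasible, and let $y_u$ be the flow through the bridge of $u$. Conservation at $t_u$ gives $y_u=p_{s_u}+O(N\mu)$, where $p_{s_u}\ge0$. By Lemma 6.3, either $y_u=O(1/R)$ or $y_u=1+O(1/R)$. Call $u$ *active* in the second case. No vertex of $X$ is active. For an active vertex, $\theta_{t_u}-\theta_r=2R\alpha+O(1)$.

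Suppose two adjacent vertices are active. Their junction has an angle within $\pi/2$ of $\theta_r$, so each of its two paths has total drop $2R\alpha+O(1)$. The lines of such a path carry equal flows and therefore have equal drops, namely $\alpha/2+O(1/R)>\pi/6$. Each path then delivers more than $\mu/2$ to the junction. Its line to $r$ carries at most $\mu$, a contradiction.

The active vertices thus form an independent set that avoids $X$, and there are at most $h-1$ of them. The reserve generator is isolated. Hence $\operatorname{val}(p)\le h-1+O(N/R)<h-1/2$. ∎

*Proof of Theorem 6.1.* If the interdiction instance has answer no, Lemma 6.4 gives the second case of each task. Otherwise take $X$ with $|X|\le k_0$ and $C$ as in Lemma 6.5. Then $|C|\le k$, and only the outlet loads can be served in $G-C$.

For (a), let $1\le\rho\le(\gamma-\varepsilon)n$. Suppose some dispatch of value greater than $D-S=h-L^{-2}$ is feasible for $\rho b$. Each outlet load then receives $h/2-O(L^{-2})$. The outlet arms now have weight $\rho h/2$, and their cross line has admittance $\rho\mu$. So both rates equal $1/\rho+O(L^{-2})$. Apply Lemma 6.2 with $y=1/\rho$. Its second alternative gives
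$$\rho\ge\big(1-O(1/N)\big)\frac{2\eta'}{\pi}\,n>(\gamma-\varepsilon)n,$$
which is excluded. Hence $\rho=1+O(1/L)$. Now (3.3) gives $T(b,C)\ge h-O(N/L)$, contradicting Lemma 6.5. Therefore $K(\rho b)\le k$.

For (b), let the outlet carry $hy=T(b,C)$. By Lemma 6.5, $0\le y<1-1/(2N)$. This excludes the first alternative of (6.1) with $q=L$. By Lemma 6.3,
$$T(b,C)\le\big(1+O(1/N)\big)\frac{\pi h}{\eta'n}<\frac{h}{(\gamma/2-\varepsilon)n}.$$

For the last assertion, take $k_0=0$ in construction (b) and let $C$ be the set of spurs. Then $T(b,C)\ge h$ if $H$ has an independent set of size $h$, and the last display holds if it has none. ∎

## 7. Conclusions and future work

Network inhibition bounds the vulnerability of a lossless grid from both sides, and we have found its exact factor on every graph, with fixed voltages and in the reactive model. With fixed voltages, a bound on the average loading around cycles lowers the factor to $\gamma c+O(1)$. Unless the polynomial hierarchy collapses, no efficiently constructible MILP has a smaller leading constant.

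These are worst-case results. The factors are large on large meshed grids, and we have not tested (5.3) on benchmark systems. The guarantee on the number of lines compares grids with different admittances, so it is not a ratio bound for $K(b)$ itself.

Three questions remain open. For the ratio of served load, our bounds leave the best leading constant between $\gamma/2$ and $\gamma$. We have no analogue of sections 5 and 6 for the reactive model. Finally, the proof of Theorem 4.2 uses lossless lines and unlimited reactive support at the generators, and it would be useful to remove either assumption.
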